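# A direct proof that robust solutions of compact or convex multi-objective programs are properly efficient

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zamani, Soleimani-damaneh, and Kabgani (2015) showed that an efficient solution which survives all small linear perturbations of the objectives is properly efficient, provided that either the feasible set is compact and the objectives are locally Lipschitz, or the program is convex and satisfies a constraint qualification. We give one short proof of both statements. For each feasible point that improves an objective, we write down a perturbation for which the definition of efficiency gives Geoffrion's trade-off inequality at once. For convex objectives on $\mathbb R^n$, no condition on the feasible set is needed. The argument also gives the best possible trade-off bound in terms of the robustness radius, the number of objectives and a one-sided Lipschitz constant.

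*Keywords:* Multiple objective programming; Robust solution; Proper efficiency; Robustness radius

## 1. Introduction

The objective functions of a practical model are seldom known exactly, so it is natural to ask which efficient solutions withstand errors in the data. Deb and Gupta (2006) approached this question by averaging the objectives. Ehrgott, Ide, and Schöbel (2014) took a worst-case view. For linear problems, Georgiev, Luc, and Pardalos (2013) called a solution robust if no sufficiently small change of the objective coefficients destroys its efficiency.

Zamani, Soleimani-damaneh, and Kabgani (2015) carried the last notion over to nonlinear problems. Their main result is that robust solutions are properly efficient in the sense of Geoffrion (1968) in two settings: locally Lipschitz objectives on a compact set (their Theorem 3.1), and convex programs under a constraint qualification (their Theorem 3.8). The two settings have separate proofs, each by contradiction along subsequences. Rahimi and Soleimani-damaneh (2018) related robustness to strict, isolated and proper efficiency for general ordering cones. Later they treated more general uncertainty sets, again obtaining proper efficiency by a sequential argument (Rahimi & Soleimani-damaneh, 2025).

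In this paper, both theorems of Zamani et al. are proved together by applying the definition of robustness to one explicit matrix. The proof uses no sequences, tangent cones or Clarke gradients, and no intermediate solution concept.

Section 2 fixes the notation, and Section 3 contains the proof. Section 4, which is not needed for the main result, determines the best trade-off bound. Section 5 compares the argument with earlier ones and credits its ingredients.

## 2. Preliminaries

Vectors carry the Euclidean norm and matrices the Frobenius norm. Inequalities between vectors are componentwise. Given a nonempty set $\Omega\subseteq\mathbb R^n$ and $f=(f_1,\dots,f_p):\Omega\to\mathbb R^p$ with $p\ge2$, we study the problem

$$\min f(x)\quad\text{s.t. } x\in\Omega. \tag{1}$$

**Definition 2.1.** A point $\bar x\in\Omega$ is *efficient* for Problem (1) if no $x\in\Omega$ satisfies $f(x)\le f(\bar x)$ and $f(x)\ne f(\bar x)$. Equivalently, any move from $\bar x$ to a feasible point that strictly decreases one objective strictly increases another.

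**Definition 2.2** (Geoffrion, 1968). An efficient point $\bar x$ is *properly efficient* if there is $M>0$ with the following property. Whenever $x\in\Omega$ and $f_i(x)<f_i(\bar x)$, some index $j$ satisfies

$$f_j(x)>f_j(\bar x)\qquad\text{and}\qquad \frac{f_i(\bar x)-f_i(x)}{f_j(x)-f_j(\bar x)}\le M.$$

We call such an $M$ a *trade-off bound* at $\bar x$.

Two textbook facts are used. A continuous function on a compact set is bounded. A convex function $h:\mathbb R^n\to\mathbb R$ has a subgradient at every point $\bar x$, that is, a vector $\xi$ with $h(x)\ge h(\bar x)+\xi^T(x-\bar x)$ for all $x$ (Rockafellar, 1970, Theorem 23.4).

## 3. Proper efficiency of robust solutions

We first recall the robustness notion.

**Definition 3.1** (Zamani et al., 2015). A point $\bar x\in\Omega$ is a *robust efficient solution* of Problem (1), with *radius* $\epsilon>0$, if it is efficient for

$$\min f(x)+Cx\quad\text{s.t. } x\in\Omega \tag{2}$$

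whenever $C$ is a $p\times n$ matrix with $\|C\|<\epsilon$.

The choice $C=0$ shows that such a point is efficient for Problem (1).

Case (a) of the next theorem is Theorem 3.1 of Zamani et al. (2015). Case (b) contains their Theorem 3.8, and requires neither convex constraints nor a constraint qualification.

**Theorem 3.1.** *Assume that either*

*(a) $\Omega$ is compact and each $f_i$ is locally Lipschitz, or*

*(b) each $f_i:\mathbb R^n\to\mathbb R$ is convex.*

*Then every robust efficient solution $\bar x$ of Problem (1) is properly efficient.*

**Proof.** There is $L>0$ such that

$$f_i(\bar x)-f_i(x)\le L\|x-\bar x\|\qquad\text{for all } x\in\Omega \text{ and all } i. \tag{3}$$

Under (a), take $L\ge\max\{K,2B/r\}$, where every $f_i$ is $K$-Lipschitz within distance $r>0$ of $\bar x$ and $|f_i|\le B$ on $\Omega$. Under (b), take $L\ge\max_i\|\xi_i\|$, where $\xi_i$ is a subgradient of $f_i$ at $\bar x$.

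Let $\epsilon$ be a radius for $\bar x$, and fix $M>L\sqrt p/\epsilon$. Suppose that $x\in\Omega$ and $a:=f_i(\bar x)-f_i(x)>0$. Let $C$ be the matrix whose $p$ rows all equal

$$-\frac aM\,\frac{(x-\bar x)^T}{\|x-\bar x\|^2}. \tag{4}$$

By (3), $\|C\|\le L\sqrt p/M<\epsilon$, so $\bar x$ is efficient for Problem (2). The move from $\bar x$ to $x$ changes the $j$th objective of that problem by

$$f_j(x)-f_j(\bar x)-\frac aM.$$

This is negative for $j=i$, so by efficiency it is positive for some $j$. For that index, $f_j(x)-f_j(\bar x)>a/M>0$, as Definition 2.2 requires. $\square$

**Remark 3.1.** Assumptions (a) and (b) serve only to give (3). The conclusion therefore holds at any robust efficient solution satisfying (3). For instance, it holds on an arbitrary feasible set when each objective is the sum of a finite convex function on $\mathbb R^n$ and a globally Lipschitz function.

It also holds for convex objectives defined only on a convex set $\Omega$, if they are $K$-Lipschitz near $\bar x$. Indeed, for $x\in\Omega$ and small $t>0$,

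$$f_i(\bar x)-f_i(x)\le\frac{f_i(\bar x)-f_i(\bar x+t(x-\bar x))}{t}\le K\|x-\bar x\|.$$

The next example shows that every function violating (3) is an objective of some problem for which the conclusion fails.

**Example 3.1.** Take any $\varphi:\Omega\to\mathbb R$ and $\bar x\in\Omega$, and put $f(x)=(\varphi(x),\|x-\bar x\|)$. If $\|C\|<1$, then $\bar x$ is the unique minimizer of the second objective of Problem (2). Hence $\bar x$ is robust. Its trade-off ratios are the positive values of

$$\frac{\varphi(\bar x)-\varphi(x)}{\|x-\bar x\|},\qquad x\in\Omega\setminus\{\bar x\}.$$

Thus $\bar x$ is properly efficient exactly when $\varphi$ satisfies the inequality in (3) for some $L$. In particular, $\varphi(x)=-\|x-\bar x\|^2$ gives a robust solution that is not properly efficient on every unbounded $\Omega$.

## 4. Robustness radius and trade-off bound

The proof above shows that every $M>L\sqrt p/\epsilon$ is a trade-off bound. Leaving the improved objective unperturbed gives a smaller constant.

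**Theorem 4.1.** *Let $\bar x$ be a robust efficient solution of Problem (1) with radius $\epsilon$, and let (3) hold with $L>0$. Then*

$$M_0=\frac{L\sqrt{p-1}}{\epsilon}$$

*is a trade-off bound at $\bar x$.*

**Proof.** Suppose that $x\in\Omega$ and $a:=f_i(\bar x)-f_i(x)>0$. For $M>M_0$, let $C$ have zero $i$th row and all other rows equal to (4). Then $\|C\|\le L\sqrt{p-1}/M<\epsilon$.

The move from $\bar x$ to $x$ decreases the $i$th objective of Problem (2) by $a$. Hence it increases another one, which gives $\max_j\,(f_j(x)-f_j(\bar x))>a/M$. As $M>M_0$ was arbitrary, this maximum is at least $a/M_0$. $\square$

The constant $M_0$ cannot be lowered for any $p\ge2$ and $L,\epsilon>0$, even for linear problems.

**Example 4.1.** Let $\Omega=[0,1]$, $\bar x=0$, and

$$f_1(x)=-Lx,\qquad f_2(x)=\dots=f_p(x)=\frac{\epsilon x}{\sqrt{p-1}}.$$

Condition (3) holds. If $C=(c_1,\dots,c_p)^T$ and $\|C\|<\epsilon$, then $|c_j|<\epsilon/\sqrt{p-1}$ for some $j\ge2$. The $j$th objective of Problem (2) then has $0$ as its unique minimizer. So $\bar x$ is robust with radius $\epsilon$, while every trade-off ratio at $\bar x$ equals $M_0$.

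## 5. Comparison with earlier proofs

In the compact case, Zamani et al. (2015) start from a sequence with unbounded trade-offs. They pass to subsequences so that the points converge and the set of worsened objectives is constant. They then construct different perturbations according to whether the limit is $\bar x$, in which case they also extract a limiting direction. Their convex case is a second sequential argument. It rests on their tangent-cone condition (Theorem 3.2 there), and so on the nonsmooth mean value theorem and the closedness of the Clarke gradient. Rahimi and Soleimani-damaneh (2025, Theorem 5), who allow more general uncertainty sets, use a nested sequence of cones together with subsequences and limiting directions. In Section 3, all that remains of the limiting arguments is the choice $L\ge\max\{K,2B/r\}$.

The closest route to the present one passes through *isolated efficiency*, which means that for some $c>0$,

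$$\max_j\,(f_j(x)-f_j(\bar x))\ge c\|x-\bar x\|\qquad\text{for all }x\in\Omega. \tag{5}$$

Ginchev, Guerraggio, and Rocca (2005) proved that isolated minimizers of locally Lipschitz problems are properly efficient in their sense. Rahimi and Soleimani-damaneh (2018) studied the links between robust, isolated and proper efficiency. (We rely on the account of that paper in Rahimi and Soleimani-damaneh (2019), and have not examined its proofs.) For a single objective, Domínguez Corella (2026, Theorem 2.2) shows that (5) is equivalent to invariance of the minimizer under small linear perturbations.

Perturbing in the direction of $x-\bar x$ is a known device. It appears in the proof of Domínguez Corella's theorem, and Rahimi and Soleimani-damaneh (2025, Proposition 1) apply it to all objectives at once to pass from weak to strict efficiency. The view of proper efficiency as efficiency for a slightly enlarged ordering cone goes back to Henig (1982). The simplification here lies in scaling the perturbation (4) by the gain $a$. Efficiency for the perturbed problem then states Geoffrion's inequality directly, so (5) need not be established.

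For convex objectives, this direct argument works even where (5) fails. Fix $M>0$ and replace the rows (4) by $\xi_i^T/M$, which do not depend on $x$. Since $\xi_i^T(x-\bar x)\le-a$, the $j$th perturbed objective changes by at most $f_j(x)-f_j(\bar x)-a/M$, and the proof ends as before. Hence efficiency for these $p$ fixed perturbations already implies proper efficiency with bound $M$.

For example, take $f(x)=(x_1,-x_1)$ on $\mathbb R^2$ and $M=2$. The two perturbed objective vectors are $(3x_1/2,-x_1/2)$ and $(x_1/2,-3x_1/2)$. The origin is efficient for both, although (5) fails along the $x_2$-axis.
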